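# The Price of Decentralized Optimal Merging Control for Connected and Automated Vehicles in the Small-Headway Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much is lost when Connected and Automated Vehicles (CAVs) on two merging roads minimize their own travel time and energy one after another, instead of being optimized jointly. We assume a common entry speed, vehicle limits that a lone CAV does not reach, and a safe headway that is small relative to the travel time. Performance is measured by the congestion cost, the total cost in excess of free flow. For arrivals with limited bursts, we first solve the joint problem to leading order, over all safe trajectories and crossing orders, and give a causal decentralized algorithm that attains this optimum. For Poisson demand metered at the entries, with zero standstill distance or zero weight on time, we then obtain the limiting ratio of sequential to optimal congestion cost in closed form at every load below capacity. For equal flows it lies between 2 and 6. For renewal arrivals with a common light-tailed headway shape, the ratio tends to 6 as the load approaches capacity. In that regime, the best ratio for a first-in-first-out policy that fixes each trajectory at entry is exactly 3, and retuning one weight attains it.

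## I. INTRODUCTION

Where two roads merge, vehicles that arrive independently must leave in a single file with safe gaps. Opening these gaps costs time and energy. CAVs can plan the maneuver well upstream, so it is natural to ask how small this cost can be, and how close a decentralized controller comes to the minimum.

Xiao and Cassandras [1], [2] let each CAV, on entering a Control Zone (CZ), minimize a weighted sum of its travel time and energy. It does so under speed-dependent safety constraints with respect to the CAVs that entered earlier. We call this the *sequential scheme*. The same architecture is used at intersections [3], [4]. Later work has added tracking controllers with feasibility guarantees [5] and closed forms under speed and acceleration limits [6]. In these works, optimality refers to one CAV, given its predecessors.

Less is known about the traffic as a whole. Deshpande and Jankovic [7] compare First-In-First-Out (FIFO), decentralized and centralized merging controllers by simulation. Hu et al. [8] study the efficiency of equilibria in a game model of driving. The closest analysis in spirit is by Miculescu and Karaman [9], who bound delays at an intersection by those of a polling system. Their vehicles enter at top speed and their criterion is delay, so no vehicle can help its followers by arriving early. To our knowledge, the loss of the sequential scheme against the joint optimum has not been determined.

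In this paper, we determine this loss in the limit where the safe headway is small relative to the travel time. We assume a common entry speed and vehicle limits that are slack for a lone CAV. All ratios below concern the cost in excess of free flow. When time has zero weight, this is the total energy.

1. For any number of CAVs with limited bursts, the sequential scheme reduces to a single-server queue and the joint problem to an isotonic regression. A decentralized algorithm in which each CAV replans once attains the joint optimum to leading order (Theorem 1).
2. For metered Poisson demand, with zero standstill distance or zero weight on time, both limiting costs are explicit rational functions of the two loads. For equal loads their ratio goes from 2 in light traffic to 6 at capacity (Theorem 2).
3. Consider renewal arrivals with a common light-tailed headway shape, near capacity. The sequential scheme, the best FIFO policy that fixes trajectories at entry, and the joint optimum have costs in the proportion **6 : 3 : 1** (Theorems 3 and 4).

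Several tools come from other areas. Pooling adjacent violators is the classical algorithm for isotonic regression [10], and block merging is also used to schedule jobs with earliness and tardiness penalties [11]. The metered arrival model is Tanner's [12]. Lemma 6 is a case of the universality of parking rules studied by Marckert and Varin [13], and related cluster laws arise for Burgers' equation [14]. Our queueing computation uses the reduction of tree networks with deterministic service [15], [16]. Theorem 4 is guided by the monotone follower problem [17].

Section II states the model. Section III analyzes given and then random arrivals. Section IV evaluates the formulas, and Section V concludes.

## II. PROBLEM FORMULATION

Two lanes of length $L$ form the CZ and meet at a Merging Point (MP). CAVs $1,\dots,N$ enter at times $t_1^0\le\dots\le t_N^0$ and obey

$$\dot x_i=v_i,\qquad \dot v_i=u_i,\qquad x_i(t_i^0)=0,\qquad v_i(t_i^0)=v^0. \tag{1}$$

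CAV $i$ reaches the MP at time $t_i^m$ with speed $w_i$. Following [1], the safety constraints treat it as holding this speed afterwards.

**Objective** (Travel time and energy): With $T_i=t_i^m-t_i^0$ and a weight $\beta\ge0$, the cost of CAV $i$ is

$$J_i=\beta T_i+\int_{t_i^0}^{t_i^m}\tfrac12u_i^2\,dt. \tag{2}$$

**Constraint 1** (Rear-end safety): If $i_p$ is the previous CAV in the lane of $i$, then

$$x_{i_p}(t)-x_i(t)\ge\varphi v_i(t)+\delta,\qquad t\in[t_i^0,t_i^m]. \tag{3}$$

The reaction time $\varphi$ and the standstill distance $\delta$ are nonnegative and not both zero.

**Constraint 2** (Safe merging): If $j$ crosses the MP immediately before $i$, then

$$w_j(t_i^m-t_j^m)\ge\varphi w_i+\delta. \tag{4}$$

**Constraint 3** (Vehicle limitations):

$$0<v_{\min}\le v_i\le v_{\max},\qquad u_{\min}\le u_i\le u_{\max}. \tag{5}$$

**Problem Formulation.** Let $J^*$ be the minimum of (2) with no constraints. The *congestion cost* is $\mathcal C=\sum_i(J_i-J^*)$. We compare two values of it.

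- $\mathcal C^{\rm seq}$ is the cost of the sequential scheme. For $i=1,2,\dots$, CAV $i$ minimizes $J_i$ subject to (3)–(5) with $j=i-1$, given the earlier trajectories.
- $\mathcal C^{\rm opt}$ is the infimum of $\mathcal C$ over all trajectories satisfying (3)–(5), in any crossing order, with all arrivals known in advance.

## III. DECENTRALIZED AND CENTRALIZED FRAMEWORKS

Without constraints, the unique cheapest trajectory with travel time $T$ and merging speed $w$ is a cubic. Its cost is

$$F(T,w)=G(T)+\frac2T\big(w-\bar w(T)\big)^2,\qquad G(T)=\beta T+\frac{3(L-v^0T)^2}{2T^3}, \tag{6}$$

where $\bar w(T)=(3L/T-v^0)/2$. For $w=\bar w(T)$, its position at time $\tau$ after entry is

$$X(\tau,T)=v^0\tau+\tfrac12(L-v^0T)(3\xi^2-\xi^3),\qquad \xi=\tau/T, \tag{7}$$

and its final acceleration is zero.

On $(0,L/v^0]$ we have $G''=3(6L^2-6Lv^0T+(v^0T)^2)/T^5>0$. Beyond this interval $G(T)>G(L/v^0)$. Hence $G$ has a unique minimizer $T^*\le L/v^0$, and $J^*=G(T^*)$. Define

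$$w^*=\bar w(T^*)\ge v^0,\qquad \kappa=G''(T^*),\qquad h=\varphi+\frac{\delta}{w^*},\qquad h_0=\varphi+\frac{\delta}{v^0}.$$

Thus $h$ and $h_0\ge h$ are the safe time headways at the MP and at entry.

**Assumption 1:** The free trajectory $X(\cdot,T^*)$ satisfies (5) strictly.

Constants, including those in $O(\cdot)$, depend only on $L,\beta,v^0$ and the limits in (5), and they are locally uniform in $\beta$. In Section III-B they may also depend on the arrival law. Feasible travel times lie in $\mathcal T=[L/v_{\max},L/v_{\min}]$. By compactness, for $T\in\mathcal T$ and some $c>0$,

$$\begin{aligned}F(T,w)-J^*&\ge c\,[(T-T^*)^2+(w-w^*)^2],\\ G(T)-J^*&=\tfrac\kappa2(T-T^*)^2+O(|T-T^*|^3).\end{aligned} \tag{8}$$

### A. Optimal Control when Arrivals Are Given

We use two ways of spreading a nondecreasing sequence $(a_i)$ to a spacing of at least $s$. Put $y_i=a_i-is$. The first way only delays points, by the waiting times of a queue with service time $s$:

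$$W_1=0,\qquad W_i=\max\{0,\,W_{i-1}+s-(a_i-a_{i-1})\}=\max_{j\le i}y_j-y_i. \tag{9}$$

The second moves them in both directions, by the solution $R$ of

$$\min\sum_iR_i^2\quad\text{subject to}\quad (a_i+R_i)-(a_{i-1}+R_{i-1})\ge s. \tag{10}$$

We write $W_i(s)$ and $R_i(s)$. The sequence $y+R$ is the isotonic regression of $y$, and we recall its standard description [10].

The *placement* of a block of $m$ consecutive indices consists of $m$ points with spacing $s$ and the same mean as the block's $a_i$. There is a unique partition into blocks, which we call *platoons*, with these two properties:

- **(P1)** Each block is majorized by its placement. That is, for each $l$, its first $l$ values $a_i$ sum to at least the first $l$ placed points.
- **(P2)** Each placement ends more than $s$ before the next one begins.

The placed points are the $a_i+R_i$. The partition is found by *pooling*: start from singletons and unite neighbors that violate (P2), in any order. On each platoon, $R$ solves (10) for that platoon alone. Moreover,

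$$y_i+R_i=\max_{j\le i}\,\min_{k\ge i}\,\operatorname{mean}(y_j,\dots,y_k). \tag{11}$$

By (P1), the mean of $y$ over a platoon is at most its mean over any initial segment and at least its mean over any final segment. In particular, $y_j\ge y_i+R_i\ge y_k$ for $i$ in the platoon $\{j,\dots,k\}$.

In this subsection, $a_i=t_i^0$.

**Assumption 2:** There are $\sigma\in(0,\frac12]$ and an integer $n\ge1$ such that, with $h^\pm=(1\pm\sigma)h$ and whenever the indices exist,

$$t_i^0-t_{i_p}^0\ge(1+\sigma)h_0,\qquad t_{i+n}^0-t_i^0>nh^+,\qquad n^2h\le c_0\sigma. \tag{12}$$

Here $c_0>0$ is a sufficiently small constant, chosen after all the others.

The first condition makes (3) strict at entry, and the second limits the length of bursts. Set $r=nh^+$. The third condition gives $h\le r\le2c_0\sigma$ and $r^2\le4c_0\sigma h$. Assumptions 1–2 are in force throughout this subsection.

**Lemma 1:** For $s\le h^+$, we have $W_i(s)\le r$ and $|R_i(s)|\le r$. Every platoon has at most $n$ members, whose entry times differ by less than $r$.

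*Proof:* We have $y_{j+n}>y_j$, and $y_j-y_k\le(k-j)s$ for $j\le k$. Together these give $y_j-y_k\le r$ for all $j\le k$, which bounds $W$ and $R$.

Suppose a platoon had $m>n$ members. The mean of its first $m-n$ values of $y$ would be at least the mean of its last $m-n$, contradicting $y_{j+n}>y_j$. Finally, for a platoon $\{j,\dots,k\}$, the inequality $y_j\ge y_k$ gives $a_k-a_j\le(k-j)s<r$. ∎

Call a trajectory with travel time $T$ *regular* if $|T-T^*|\le r$ and, on $[0,T]$, its speed is $X_\tau(\tau,T)+O(r^2)$ and its acceleration is $X_{\tau\tau}(\tau,T)+O(r)$. Its merging speed is then $w^*+O(r)$. For any two such merging speeds,

$$\frac{\varphi w_i+\delta}{w_j}=h\,(1+O(r))\in[h^-,h^+]. \tag{13}$$

The next lemma removes the continuous-time constraint (3) from the problem.

**Lemma 2:** If CAVs $1,\dots,i$ are regular and satisfy (4) in FIFO order, then CAV $i$ satisfies (3) and (5).

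*Proof:* Constraint (5) follows from Assumption 1. Constraint (3) holds at $t_i^m$: if $i_p=i-1$ it coincides with (4), and otherwise $t_i^m-t_{i_p}^m\ge2h(1-O(r))$, which suffices by (13).

Let $A=t_i^0-t_{i_p}^0$ and $B=t_i^m-t_{i_p}^m$, so that $T_i-T_{i_p}=B-A$. For $\xi\in[0,1]$, let $d(\xi)$ be the margin $x_{i_p}-x_i-\varphi v_i-\delta$ at time $t_i^0+\xi T_i$. At equal times after entry, the two positions differ by $O(r)$. Hence $d\ge v_{\min}A-O(r)$, and we may assume $A,B=O(r)$.

Since $X_{\tau\tau}(T,T)=0$, the speed of $i_p$ remains $X_\tau(\tau,T_{i_p})+O(r^2)$ for the time $B$ after it crosses the MP. Therefore, with $\tau=\xi T_i$,

$$d=X(\tau+A,T_{i_p})-X(\tau,T_i)-\varphi X_\tau(\tau,T_i)-\delta$$

up to an error whose size and Lipschitz constant are $O(r^2)$. Here we used that the acceleration error is multiplied by $\varphi\le r$. Taylor expansion about $(\xi T^*,T^*)$ gives

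$$d(\xi)=v^*\big[(1-\theta)A+\theta B-\varphi\big]-\delta+e(\xi), \tag{14}$$

where $v^*=X_\tau$ and $\theta=-X_T/X_\tau$ are evaluated at $(\xi T^*,T^*)$. The error $e$ again has size and Lipschitz constant $O(r^2)$.

With $\Delta=w^*-v^0\ge0$, formula (7) yields

$$v^*=v^0+\Delta(2\xi-\xi^2),\qquad \theta v^*=\xi\Big[v^0\,\frac{\xi(3-\xi)}2+\Delta(2\xi-\xi^2)\Big].$$

Thus $0\le\theta\le\xi$ and $\theta(1)=1$. Since $v^*\ge v^0+\Delta\xi$, convexity gives

$$\frac1{v^*}\le\frac{1-\xi}{v^0}+\frac{\xi}{w^*}\le\frac{1-\theta}{v^0}+\frac{\theta}{w^*}.$$

So (14) implies $d\ge v^*[(1-\theta)(A-h_0)+\theta(B-h)]+e$. We know that $A-h_0\ge\sigma h$ and $d(1)=w^*(B-h)+e(1)\ge0$. Hence

$$d(\xi)\ge v^0\sigma h(1-\xi)+\Big[e(\xi)-\frac{\theta v^*}{w^*}\,e(1)\Big].$$

The bracket vanishes at $\xi=1$ and has Lipschitz constant $O(r^2)=O(c_0\sigma h)$. Therefore $d\ge0$. ∎

**Lemma 3:** In the sequential scheme, each CAV's problem has a unique solution. It is a regular cubic, and

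$$W_i(h^-)\le T_i-T^*\le W_i(h^+),\qquad w_i-\bar w(T_i)=O\big(h(T_i-T^*)\big). \tag{15}$$

*Proof:* CAV 1 follows the free trajectory. Assume the claim up to $i-1$. Relax the problem of CAV $i$ to minimizing $F(T,w)$ over $T\in\mathcal T$ subject only to (4), which is linear in $(T,w)$.

By (9), (13) and Lemma 1, the point $(T^*+r,w^*)$ is feasible. By (8), every minimizer is within $O(r)$ of $(T^*,w^*)$. There $F$ is strictly convex, so the minimizer $(T_i,w_i)$ is unique. It satisfies

$$F_T=\pi,\qquad F_w=-\pi\varphi/w_{i-1},$$

with a multiplier $\pi\ge0$ that vanishes if (4) is slack.

Put $z=w_i-\bar w(T_i)$. By (6), $F_w=4z/T_i$ and $F_T=G'(T_i)+O(z)$. Hence $z=O(h\pi)$ and $G'(T_i)=\pi(1+O(h))$. It follows that $T_i\ge T^*$, with equality exactly when $\pi=0$. This proves the second part of (15). Its constant uses only $w_{i-1}\ge v_{\min}$, so it does not grow with $i$. It also follows that

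$$T_i-T^*=\max\Big\{0,\;T_{i-1}-T^*+\frac{\varphi w_i+\delta}{w_{i-1}}-(t_i^0-t_{i-1}^0)\Big\}.$$

Comparing with (9) and using (13) gives the first part of (15).

The cubic with data $(T_i,w_i)$ differs from $X(\cdot,T_i)$ by $O(z)=O(r^2)$ in its coefficients, so it is regular. By Lemma 2 it is feasible for the original problem, and it is therefore the unique solution. ∎

Thus a sequential CAV never arrives early. In the following algorithm, the front of each platoon does.

**Algorithm 1** (Decentralized pooling, executed by CAV $i$)

1. On entry, start on the free trajectory and form the platoon $\{i\}$.
2. While this platoon and the preceding one violate (P2) with $s=h^+$, unite them.
3. At time $t_i^0+r$, read the placed point $t_i^0+R_i$ from the platoon that now contains $i$.
4. Switch to the cubic that matches the current position and speed and reaches the MP at time $t_i^0+T^*+R_i$ with zero acceleration.

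A union needs only the sizes and mean entry times of two neighboring platoons, and there are fewer than $N$ unions in total. By Lemma 1, the final platoon of $i$ is complete before step 3. The algorithm therefore obtains $R_i=R_i(h^+)$ without knowledge of future arrivals.

**Theorem 1:** Under Assumptions 1–2, for every $N$, the sequential scheme and Algorithm 1 satisfy (3)–(5). If $\mathcal C^{\rm pool}$ denotes the cost of Algorithm 1, then

$$(1-\sigma)\sum_iW_i(h^-)^2\le\frac2\kappa\,\mathcal C^{\rm seq}\le(1+\sigma)\sum_iW_i(h^+)^2, \tag{16}$$

$$(1-\sigma)\sum_iR_i(h^-)^2\le\frac2\kappa\,\mathcal C^{\rm opt}\le\frac2\kappa\,\mathcal C^{\rm pool}\le(1+\sigma)\sum_iR_i(h^+)^2. \tag{17}$$

*Proof:* Lemma 3, (6) and (8) give the claims about the sequential scheme.

*Algorithm 1.* Let $Y(\tau,\omega,T)$ be the cubic of step 4 for switching time $\omega$ and travel time $T$. Its coefficients are smooth in $(\omega,T)$ near $(0,T^*)$. It equals $X(\tau,T)$ when $\omega=0$ and also when $T=T^*$. Hence the coefficients of $Y-X$ are $O(\omega|T-T^*|)=O(r^2)$.

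Before the switch, the acceleration differs from $X_{\tau\tau}(\tau,T)$ by $O(r)$ for a time $r$, so the speed differs by $O(r^2)$. The trajectories are thus regular. Consecutive crossing times are at least $h^+$ apart, so (4) holds by (13). Lemma 2 gives (3) and (5).

The cost of one trajectory is a smooth function of $(\omega,T)$. It takes its minimum $J^*$ at $T=T^*$ for every $\omega$, and it equals $G(T)$ at $\omega=0$. It is therefore $J^*+(\frac\kappa2+O(r))R_i^2$. This gives the last two inequalities in (17).

*Lower bound.* Take any feasible trajectories and a platoon $P$ for the spacing $h^-$. It suffices to prove the bound for the sum over $P$. We may assume

$$\sum_{i\in P}(J_i-J^*)\le\frac\kappa2\sum_{i\in P}R_i(h^-)^2\le\frac\kappa2nr^2.$$

By (8), both $T_i-T^*$ and $w_i-w^*$ are then $O(\sqrt n\,r)=O(c_0\sigma)$ on $P$.

Let $j\in P$ cross before $i\in P$, possibly with other CAVs in between. The ratios of successive merging speeds from $j$ to $i$ have product $w_i/w_j$. So one of them is at least $\min\{1,w_i/w_j\}$. Summing the time gaps required by (4) gives

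$$t_i^m-t_j^m\ge\frac{\delta}{w_j}+\varphi\min\Big\{1,\frac{w_i}{w_j}\Big\}\ge h^-.$$

Once sorted, the numbers $t_i^m-T^*$, $i\in P$, are therefore feasible positions in (10) for $P$ alone. Sorting does not increase their squared distance to the sorted entry times. Hence $\sum_P(T_i-T^*)^2\ge\sum_PR_i(h^-)^2$. Finally, (8) gives $J_i-J^*\ge(1-\sigma)\frac\kappa2(T_i-T^*)^2$ on $P$. ∎

**Remark 1:** The loss has no worst-case bound. Let $\delta=0$, and let $N$ CAVs enter on alternating lanes at times $0,\frac h2,\frac{3h}2,\frac{5h}2,\dots$. Then $\sum W_i(h)^2=(N-1)h^2/4$ and $\sum R_i(h)^2=(N-1)h^2/(4N)$. Theorem 1 with $n=N$ and $\sigma=\sqrt h$ gives $\mathcal C^{\rm seq}/\mathcal C^{\rm opt}\to N$ as $h\to0$.

### B. Optimal Control when Arrivals Are Random

We now let $h\to0$ by shrinking $\varphi$ and $\delta$ in proportion. After a change of units, this is the limit of a long CZ with $\beta L^2$ fixed. We use standard facts about stationary queues and point processes [18], [19]. A stationary arrival process is indexed from a typical arrival $a_0=0$.

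**Assumption 3:** The entry times are $t_i^0=(1+\sqrt h)\,h\,a_i$, where $(a_i)_{i\in\mathbb Z}$ is a fixed nondecreasing process with stationary ergodic increments. Its gaps within each lane are at least $h_0/h$, and $\mathbb P(a_n-a_0\le n)$ decays exponentially in $n$. As $h\to0$, we let $N\to\infty$ with $N\le\exp(h^{-1/6})$.

The factor $1+\sqrt h$ keeps (3) strict at entry. The rate $\rho$ of $(a_i)$ is the load, that is, the limiting flow as a fraction of the capacity $1/h$. We normalize costs as

$$\bar{\mathcal C}=\frac{2\,\mathcal C}{\kappa h^2N}.$$

From now on, $W$ and $R$ refer to the sequence $(a_i)$. Let $\ell_i$ be the largest $k-j$ such that $j\le i\le k$ and $a_k-a_j\le k-j$. A union bound shows that $\ell_i$ has an exponential tail.

A platoon $\{j,\dots,k\}$ has $y_j\ge y_k$. So for $s\le1$, both $W_i(s)$ and $R_i(s)$ are bounded in size by $\ell_i$ and determined by the indices within $\ell_i$ of $i$. They are therefore defined for the two-sided sequence and continuous in $s$. Put

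$$\mathcal W=\mathbb E\,W_0(1)^2,\qquad \mathcal R=\mathbb E\,R_0(1)^2.$$

**Lemma 4:** Under Assumptions 1 and 3, take $\sigma=\sqrt h$ and $n=\lceil h^{-1/5}\rceil$. With probability tending to one, both schemes are feasible. In probability,

$$\bar{\mathcal C}^{\rm seq}\to\mathcal W,\qquad \bar{\mathcal C}^{\rm opt}\to\mathcal R,\qquad \bar{\mathcal C}^{\rm pool}\to\mathcal R.$$

*Proof:* We have $n^2h/\sigma\to0$ and $N\,\mathbb P(a_n-a_0\le n)\to0$. So Theorem 1 applies with probability tending to one. Its sums are $(h^+)^2$ times those for $a_1,\dots,a_N$ at the spacings $h^-/h^+$ and $1$.

Fix $s\le1$. The finite and two-sided values agree at $i$ whenever $\ell_i<\min\{i,N-i\}$, and both are bounded by $\ell_i$. Apply the ergodic theorem to $\ell_i^2\mathbf 1\{\ell_i>K\}$ and let $K\to\infty$. This shows that the remaining indices contribute $o(N)$. The averages thus converge to $\mathbb EW_0(s)^2$ and $\mathbb ER_0(s)^2$. Both sums are nondecreasing in $s$, and dominated convergence as $s\uparrow1$ completes the proof. ∎

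#### 1) Poisson demand

Poisson arrivals would violate (3) at entry, so they must first be spaced, as in the feasibility enforcement zone mentioned in [1]. We use Tanner's model. The lanes receive independent Poisson demands with rates $\rho_1,\rho_2>0$, where $\rho=\rho_1+\rho_2<1$. Each lane admits a CAV as soon as one time unit has passed since its previous admission.

The $a_i$ of a lane are thus the service starts of a stationary M/D/1 queue. Suppose $\beta\delta=0$, so that $h_0=h$. Then $(a_i)$ meets Assumption 3, because Poisson counts and M/D/1 queue lengths satisfy exponential tail bounds.

Three lemmas prepare the computation of $\mathcal R$.

**Lemma 5:** Split a point set into finite groups. Replace each group by a set that majorizes it and whose consecutive gaps are at most $s$. Then the platoons at spacing $s$, assumed finite, keep their members and placements. Each group lies in one platoon.

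*Proof:* By (P1), a platoon lies within the span of its placement. By (P2), points of different platoons are then more than $s$ apart. So each platoon of the new set is a union of replaced groups.

Majorization is transitive and preserved by unions. The corresponding original points are therefore majorized by the same placement, and they lie in its span. Hence they form consecutive blocks satisfying (P1) and (P2). ∎

**Lemma 6:** Pool a Poisson process of rate $\rho<1$ at unit spacing. The placed points have the same law as the service starts of a stationary M/D/1 queue with load $\rho$.

*Proof:* Take $n$ independent uniform points on a circle of length $M>n$, and apply either rule to their periodic extension. The outcome is a family of unit-spaced runs that are more than 1 apart.

A given grouping of the points into such runs, with given centers, occurs exactly when each group alone forms one run with that center. For pooling this is (P1)–(P2). For the queue it is the decomposition into busy periods.

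Under either rule, the density of an outcome with run sizes $m_1,m_2,\dots$ is therefore $M^{-n}\prod_jc_{m_j}$, on the same set of admissible centers. Here $c_m$ is the volume of the set of $m$-tuples that form a single run centered in $[0,1]$. The total mass is one, and $c_n$ enters it only through the single-run outcome. By induction on $n$, the two rules have the same $c_n$, and hence the same law.

Now let $n,M\to\infty$ with $n/M\to\rho$. The points converge locally to the Poisson process, and binomial tail bounds make the determining window $\ell_0$ tight. The equality in law passes to the limit. ∎

Define

$$f(x)=\frac1{12}\Big[\frac1{(1-x)^2}-1\Big],\qquad g(x)=\frac1{12}\Big[\frac{1+x}{(1-x)^3}-1\Big].$$

**Lemma 7:** Let $\alpha_i$ be Poisson points of rate $\rho<1$, and let $b_i$ be their placed points at unit spacing. Summed over whole platoons, $(b_i-\alpha_i)^2$ has mean $f(\rho)$ per point, and $b_i^2-\alpha_i^2$ has mean $g(\rho)$ per point.

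*Proof:* By Lemma 5, a platoon at spacing 1 is a union of platoons at spacing $s<1$. Let $Q(s)$ be the sum of $R_i(s)^2$ over it. This is the squared distance from $(\alpha_i-is)$ to a convex cone, so $Q$ is $C^1$ with $Q(0)=Q'(0)=0$.

Within a platoon at spacing $s$, we have $R_i=\bar\alpha+s(i-\bar\imath)-\alpha_i$, where bars denote means over that platoon. Let $m_i(s)$ be its size. For almost every $s$,

$$Q'(s)=2\sum_i(i-\bar\imath)R_i,\qquad Q''(s)=\frac16\sum_i\big(m_i(s)^2-1\big).$$

The first formula also gives $\sum(b_i^2-\alpha_i^2)=\sum(2b_iR_i-R_i^2)=Q'(1)-Q(1)$.

By Lemma 6, platoon sizes at spacing $s$ have the law of the number served in an M/D/1 busy period with load $x=\rho s$. This is the Borel law, with mean $(1-x)^{-1}$ and third moment $(1+2x)(1-x)^{-5}$. The platoon of a typical point is size-biased, so $\mathbb E\,m_0(s)^2=(1+2x)(1-x)^{-4}$.

Integrating twice, the mean of $Q(s)$ per point is $s^2f(\rho s)$. Its value at $s=1$ is $f(\rho)$, and its derivative there is $f(\rho)+g(\rho)$. ∎

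The first two moments of the stationary M/D/1 workload at load $x$ are

$$\mu(x)=\frac{x}{2(1-x)},\qquad \nu(x)=\frac{x(2+x)}{6(1-x)^2}.$$

Write $\mu_k=\mu(\rho_k)$ and $\nu_k=\nu(\rho_k)$.

**Theorem 2:** Under Assumptions 1 and 3, with metered Poisson demand and $\beta\delta=0$, we have $\mathcal C^{\rm seq}/\mathcal C^{\rm opt}\to\mathcal W/\mathcal R$ and $\mathcal C^{\rm pool}/\mathcal C^{\rm opt}\to1$ in probability, where

$$\rho\mathcal R=\rho f(\rho)-\rho_1f(\rho_1)-\rho_2f(\rho_2)-\rho_1\rho_2\,[g(\rho_1)+g(\rho_2)], \tag{18}$$

$$\rho\mathcal W=\rho\nu(\rho)+2\rho_1\rho_2\mu_1\mu_2-\sum_{k=1}^2\Big[\rho_k\nu_k+2\rho_k\mu_k\big(\mu(\rho)-\mu_k\big)+\rho_1\rho_2\nu_k\frac{2-\rho_k}{1-\rho_k}\Big]. \tag{19}$$

For $\rho_1=\rho_2=x$,

$$\frac{\mathcal W}{\mathcal R}=\frac{4-12x+31x^2-41x^3+16x^4-4x^5}{2-9x+22x^2-29x^3+16x^4-4x^5}. \tag{20}$$

This ratio lies strictly between 2 and 6. It tends to 2 as $\rho\to0$ and to 6 as $\rho\to1$.

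*Proof:* By Lemma 4, it suffices to compute $\mathcal R$ and $\mathcal W$.

*The joint optimum.* By Lemma 6, we may generate the arrivals by pooling each lane's Poisson points $\alpha_i$ separately, obtaining points $b_i$. By Lemma 5, the superposed sets $\alpha$ and $b$ have the same platoons and placements.

For a finite set $A$, let $\Pi A$ be its placed points and $Q(A)$ the value of (10) at $s=1$. Put

$$\Phi(A)=\sum_iA_i^2-\sum_{i<j}|A_i-A_j|.$$

We claim that $Q(A)=\Phi(A)-\Phi(\Pi A)$. For one platoon with placement $p$, this follows by expanding, using $\sum_{i<j}|A_i-A_j|=2\sum_i(p_i-\bar p)A_i$. Pairs from different platoons contribute equally to $\Phi(A)$ and $\Phi(\Pi A)$, since pooling preserves the order and the sum of each platoon. This proves the claim.

Now restrict $\alpha$ and $b$ to one common platoon, and let $\alpha^1,\alpha^2$ be the parts of $\alpha$ in the two lanes. Since $\Pi\alpha=\Pi b$, the claim gives

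$$Q(b)=Q(\alpha)-Q(\alpha^1)-Q(\alpha^2)-\sum_{i\in\text{lane 1}}\ \sum_{j\in\text{lane 2}}\big(|b_i-b_j|-|\alpha_i-\alpha_j|\big). \tag{21}$$

Define $U_k(t)=\sum_{i\in\text{lane }k}(|b_i-t|-|\alpha_i-t|)$, summed over the platoons of lane $k$. Each such platoon contributes a nonnegative function supported in the span of its placement, with integral $\sum(b_i^2-\alpha_i^2)$. Lemma 7 therefore gives $\mathbb EU_k(t)=\rho_kg(\rho_k)$.

The double sum in (21) equals $\sum_jU_1(b_j)+\sum_iU_2(\alpha_i)$. The lanes are independent, so its mean per unit time is $\rho_2\,\mathbb EU_1+\rho_1\,\mathbb EU_2$. Averaging (21) and using Lemma 7 gives (18).

*The sequential scheme.* Return to the queueing description, with time-stationary expectations. Let $V_k$ be the workload of the entry queue of lane $k$. At almost every time, $B_k=\lfloor V_k\rfloor$ CAVs await admission there. Let $V$ be the workload of a single unit-service queue fed by both Poisson demands. Then $V\ge V_1+V_2$.

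The process $Z=V-B_1-B_2$ is nonnegative and jumps by one exactly at admissions. It decreases at unit rate unless $V=0$, in which case $Z=0$. So $Z$ is the workload of the queue (9).

Balancing the jumps and the drift of $Z^3/3$ and $Z^2/2$ gives $\mathbb EZ^2=\rho\,\mathbb E(W_0^2+W_0+\frac13)$ and $\mathbb EZ=\rho\,\mathbb E(W_0+\frac12)$. Hence

$$\rho\mathcal W=\mathbb EZ^2-\mathbb EZ+\rho/6. \tag{22}$$

Put $Y_k=V-V_k$. It jumps only at demands of the other lane, and it has no drift while $V_k>0$. For a test function $\Gamma$ of polynomial growth with $\Gamma(0)=\Gamma'(0)=0$, write $\nabla\Gamma(v)=\Gamma(v+1)-\Gamma(v)$. The same balance, applied to $\Gamma(V_k)$ and $\Gamma(V_k)Y_k$, gives

$$\mathbb E\Gamma'(V_k)=\rho_k\mathbb E\nabla\Gamma(V_k),\qquad \mathbb E[\Gamma'(V_k)Y_k]=\rho_k\mathbb E[\nabla\Gamma(V_k)Y_k]+(\rho-\rho_k)\mathbb E\Gamma(V_k).$$

Let $\Gamma_1(v)=\int_0^v\lfloor t\rfloor dt$ and $\Gamma_2(v)=\int_0^v\Gamma_1$, so that $\nabla\Gamma_1=v$ and $\nabla\Gamma_2=v^2/2$. The first identity gives $\mathbb EB_k=\rho_k\mu_k$ and $\mathbb E\Gamma_1(V_k)=\rho_k\nu_k/2$. The second, with $v^2/2$ and then $\Gamma_1$, gives

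$$\mathbb E[V_kY_k]=\mu_k\big(\mu(\rho)-\mu_k\big)+\frac{(\rho-\rho_k)\nu_k}{2(1-\rho_k)},\qquad \mathbb E[B_kY_k]=\rho_k\mathbb E[V_kY_k]+\frac{\rho_1\rho_2\nu_k}2.$$

The residual service time satisfies $\mathbb E(V_k-B_k)^2=\rho_k/3$, and $B_1,B_2$ are independent. Therefore

$$\mathbb EZ^2=\nu(\rho)+2\rho_1\rho_2\mu_1\mu_2+\sum_k\Big[\frac{\rho_k}3-\nu_k-2\,\mathbb E[B_kY_k]\Big],\qquad \mathbb EZ=\mu(\rho)-\sum_k\rho_k\mu_k.$$

Substitute these in (22) and use $(1-x)\nu(x)=\mu(x)-x/6$ and $(1-x)\mu(x)=x/2$. This gives (19).

*Equal loads.* Let $p(x)$ and $q(x)$ be the numerator and denominator in (20). Formulas (19) and (18) give $\mathcal W$ and $\mathcal R$ as $p$ and $q$ times $x/[12(1-x)^3(1-2x)^2]$. Moreover,

$$p-2q=x(6-13x+17x^2-16x^3+4x^4),$$
$$6q-p=(1-2x)(8-26x+49x^2-35x^3+10x^4).$$

On $[0,\frac12]$, the two quartics are at least $6-13x+9x^2>0$ and $8-26x+31x^2>0$. Since $q(0)=2$ and $q(\frac12)=\frac14$, the remaining claims follow. ∎

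#### 2) Demand near capacity

The constant 6 requires neither Poisson demand nor $\beta\delta=0$. Let $\chi$ be a random variable with mean 1, variance $\gamma^2$, a density and a finite exponential moment. Fix flow shares $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2=1$, and suppose that $\chi/\lambda_k\ge h_0/h$ almost surely for both $k$.

In the *renewal model*, the lanes are independent stationary renewal processes with headways distributed as $\chi/(\rho\lambda_k)$, where $\rho<1$. Shifted exponential headways are an example.

It is convenient to use the unit-rate sequence $\hat a_i=\rho a_i$, for which the required spacing is $\rho=1-\varepsilon$. We introduce three objects.

- $\chi_i/\lambda_k$ is the headway behind CAV $i$ in its lane $k$.
- $\zeta_i=\lambda_1\tau_{i,1}+\lambda_2\tau_{i,2}$, where $\tau_{i,k}$ is the time from $\hat a_i$ to the next arrival in lane $k$.
- $\mathcal F_i$ is generated by the arrivals up to $\hat a_i$ and the next arrival in each lane.

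Each $\chi_i$ is a copy of $\chi$ independent of $\mathcal F_{i-1}$. The sequence $\zeta_i$ is stationary and has an exponential moment. Since $\hat a_i+\zeta_i$ is the weighted mean of the two next arrival times,

$$\hat a_i-\hat a_{i-1}=\chi_i-(\zeta_i-\zeta_{i-1}). \tag{23}$$

In particular, the tail condition in Assumption 3 holds.

**Theorem 3:** In the renewal model, as $\rho\uparrow1$,

$$\mathcal W\sim\frac{\gamma^4}{2(1-\rho)^2},\qquad \operatorname{Var}W_0(1)\sim\frac{\gamma^4}{4(1-\rho)^2},\qquad \mathcal R\sim\frac{\gamma^4}{12(1-\rho)^2}.$$

Hence, under Assumptions 1 and 3, $\mathcal C^{\rm seq}/\mathcal C^{\rm opt}$ tends to 6 when first $h\to0$ and then $\rho\uparrow1$.

*Proof:* Put $y_i=\hat a_i-\rho i$, so $y_0=0$. By (23) and Donsker's theorem, $\varepsilon y_{\lfloor t/\varepsilon^2\rfloor}$ converges in law, uniformly on compact sets, to $t+\gamma\mathsf B(t)$. Here $\mathsf B$ is a two-sided Brownian motion.

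Consider the variables

$$\varepsilon\sup_{j\ge0}\big(y_{-j}+\varepsilon j/2\big),\qquad \varepsilon\sup_{k\ge0}\big(-y_k+\varepsilon k/2\big).$$

They have exponential tails, uniformly in small $\varepsilon$. This follows from Kingman's exponential bound for the random walk in (23) and a union bound for $\zeta$. Their sum dominates $\varepsilon\rho W_0$, $\varepsilon\rho|R_0|$ and $\varepsilon^2\ell_0/2$. So $\varepsilon W_0$ and $\varepsilon R_0$ have bounded moments of every order, and the rescaled window that determines them is tight.

On a fixed window, the functionals (9) and (11) are Lipschitz in the supremum norm. Hence $\varepsilon W_0$ and $\varepsilon R_0$ converge, with all moments, to the same functionals of $t+\gamma\mathsf B(t)$.

The first limit is $\sup_{t\le0}(t+\gamma\mathsf B(t))$, which is exponential with mean $\gamma^2/2$. This gives the first two claims. By Brownian scaling, the second limit is $\gamma^2R_\infty$, where the law of $R_\infty$ does not depend on the model.

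The same argument applies to a single Poisson sequence, for which $\gamma=1$ and $\zeta=0$. Lemma 7 then gives $\mathbb ER_\infty^2=\lim_{\rho\uparrow1}(1-\rho)^2f(\rho)=1/12$. ∎

We finally ask how much of this loss is due to planning only once. Call a policy *committed* if CAVs cross in FIFO order and the whole trajectory of CAV $i$ is determined by the arrivals up to $t_i^0$. Such a policy may use any objective, may know the arrival law, $h$ and $N$, and may be computed centrally. A run that violates (3)–(5) has infinite cost. We write $o_P$ and $O_P$ for orders in probability as $h\to0$.

**Theorem 4:** Consider the renewal model under Assumptions 1 and 3.

(i) There is a function $\mathcal B(\rho)$ such that, for each fixed $\rho<1$, every committed policy satisfies $\bar{\mathcal C}\ge\mathcal B(\rho)-o_P(1)$. As $\rho\uparrow1$, $\mathcal B(\rho)\sim\gamma^4/[4(1-\rho)^2]$.

(ii) Run the sequential scheme with the weight $\beta'=\beta+\kappa h\,\mathbb EW_0(1)$, and evaluate its cost with the true weight $\beta$. Then $\bar{\mathcal C}\to\operatorname{Var}W_0(1)$ in probability.

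Thus, when first $h\to0$ and then $\rho\uparrow1$, the best ratio of a committed policy's cost to $\mathcal C^{\rm opt}$ is exactly 3.

*Proof:* (i) Let $\Omega_i=\max\{0,\Omega_{i-1}+\rho-\chi_i\}$ be stationary. Write $\Omega_i=\Omega_{i-1}+\rho-\chi_i+I_i$. Then $0\le I_i\le\chi_i$, $I_i\Omega_i=0$ and $\mathbb EI_i=\varepsilon$. Define the stationary, mean-zero sequence

$$\Lambda_i=\frac{\Omega_i^2-\mathbb E[\Omega_{i+1}^2\mid\mathcal F_i]}{2\varepsilon}=\Omega_i-\frac{\varepsilon^2+\gamma^2}{2\varepsilon}+\frac{\mathbb E[I_{i+1}^2\mid\mathcal F_i]}{2\varepsilon},$$

and set

$$\mathcal B=\rho^{-2}\,\mathbb E\big[2(\Omega_0+\zeta_0)\Lambda_0-\Lambda_0^2\big].$$

Since $\mathbb EI_i^4\le(\mathbb EI_i\cdot\mathbb E\chi^7)^{1/2}=O(\varepsilon^{1/2})$, the variable $\Lambda_0$ differs from $\Omega_0-\mathbb E\Omega_0$ by $O(\varepsilon^{-3/4})$ in $L^2$. As in Theorem 3, $\varepsilon^2\operatorname{Var}\Omega_0\to\gamma^4/4$. This gives the asymptotics of $\mathcal B$.

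Now fix $\rho$ and a committed policy. Put $\hat h=(1+\sqrt h)h/\rho$, so that $t_i^0=\hat h\hat a_i$. Define

$$D_i=(T_i-T^*)/\hat h,\qquad S_i=D_i-\zeta_i-\Omega_i,$$

with $D_i=0$ from the first infeasible CAV on. Both are $\mathcal F_i$-measurable. It suffices to work on the event $\bar{\mathcal C}\le\mathcal B$. There (8) gives $\sum D_i^2=O(N)$ and $\sum(w_i-w^*)^2=O(Nh^2)$, and so $\sum S_i^2=O_P(N)$.

Constraint (4) implies $(\hat a_i+D_i)-(\hat a_{i-1}+D_{i-1})\ge\rho-e_i$, where

$$e_i=O\big(\sqrt h+|w_i-w^*|+|w_{i-1}-w^*|\big),\qquad \sum e_i^2=O(Nh).$$

By (23), this reads $S_i-S_{i-1}\ge-I_i-e_i$. Multiply by $\Omega_i^2$, use $I_i\Omega_i=0$, and sum by parts:

$$\sum_{i=2}^NS_{i-1}(\Omega_i^2-\Omega_{i-1}^2)\le S_N\Omega_N^2-S_1\Omega_1^2+\sum_{i=2}^Ne_i\Omega_i^2=o_P(N).$$

The last step uses $S_1,S_N=O_P(\sqrt N)$ and the Cauchy–Schwarz inequality.

The left side equals $-2\varepsilon\sum_{i<N}S_i\Lambda_i$ plus a martingale. The predictable quadratic variation of this martingale is at most

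$$\sum_iS_i^2\cdot\max_{i\le N}\mathbb E[\Omega_i^4\mid\mathcal F_{i-1}]=o_P(N^2),$$

because the maximum of $N$ identically distributed integrable variables is $o_P(N)$. Stopping the martingale and applying Chebyshev's inequality shows that it is $o_P(N)$ on our event. Therefore

$$\sum_{i<N}S_i\Lambda_i\ge-o_P(N). \tag{24}$$

By (8), for any real $\pi$, a maximizer of $\pi(T-T^*)-G(T)$ over $\mathcal T$ lies within $|\pi|/c$ of $T^*$. Hence, for all $T\in\mathcal T$,

$$G(T)-J^*\ge\pi(T-T^*)-\frac{\pi^2}{2\kappa}-O(|\pi|^3).$$

Taking $\pi=\kappa\hat h\Lambda_i$ gives

$$J_i-J^*\ge\frac{\kappa\hat h^2}2\big(2D_i\Lambda_i-\Lambda_i^2\big)-O\big(h^3|\Lambda_i|^3\big).$$

Substitute $D_i=S_i+\Omega_i+\zeta_i$ and sum over $i<N$. Inequality (24) and the ergodic theorem yield $\bar{\mathcal C}\ge\mathcal B-o_P(1)$.

(ii) With the weight $\beta'$, the free travel time is $T'=T^*-h\,\mathbb EW_0(1)+O(h^2)$. The merging headway becomes $h(1-O(h))\le h$. So with probability tending to one, Lemma 3 applies with $\beta'$ and with the $\sigma$ and $n$ of Lemma 4. It gives

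$$h^+W_i(s)\le T_i-T'\le h^+W_i(1),\qquad w_i-\bar w(T_i)=O(hr),$$

where $s\uparrow1$ as $h\to0$. As in Lemma 4, the average of $(W_i(1)-W_i(s))^2$ tends to zero. By (6) and (8), $\bar{\mathcal C}$ is then the average of $(W_i(1)-\mathbb EW_0(1))^2$, up to $o_P(1)$. This proves (ii).

The last statement follows from (i), (ii) and Theorem 3. ∎

**Remark 2:** The factor 6 has two causes. A factor 2 arises because each CAV ignores the delay it passes to its followers, and a surcharge on travel time removes it. The remaining factor 3 arises because a CAV chooses its merging time before it knows who follows it. Algorithm 1 removes both by postponing this choice for a vanishing fraction of the trip.

## IV. NUMERICAL EXAMPLES

Table I evaluates (18)–(20) for equal flows. To convert loads into flows, we use $\varphi=1.8$ s and $\delta=0$, as in [1].

**Table I. Limiting congestion cost per CAV, in units of $\kappa h^2/2$**

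| CAVs per hour per lane | $\rho$ | Sequential, $\mathcal W$ | Optimal, $\mathcal R$ | Ratio |
|---|---|---|---|---|
| 200 | 0.2 | 0.0548 | 0.0231 | 2.38 |
| 400 | 0.4 | 0.229 | 0.0789 | 2.91 |
| 600 | 0.6 | 1.003 | 0.281 | 3.57 |
| 800 | 0.8 | 7.35 | 1.67 | 4.40 |
| 900 | 0.9 | 38.9 | 7.77 | 5.00 |

At the flow of 600 CAVs per hour per lane used in [1], pooling removes 72% of the limiting congestion cost. The ratios do not depend on $L$, $v^0$ or $\beta$. These entries are limits, not simulation results. The examples in [1] have $h/T^*\approx0.12$, and we have not shown that Assumption 2 holds at that value.

The formulas admit an independent check. As $\rho_2\to0$, they give

$$\frac{\rho\mathcal W}{\rho_2}\to\frac23\rho_1+\frac43\rho_1^2+O(\rho_1^3),\qquad \frac{\rho\mathcal R}{\rho_2}\to\frac13\rho_1+\frac5{12}\rho_1^2+O(\rho_1^3).$$

Direct integration of (9) and (10) over encounters of two and three CAVs gives the same four coefficients.

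## V. CONCLUSIONS

For a common entry speed, slack vehicle limits and arrivals with limited bursts, we have solved the joint merging problem to leading order in the safe headway. A decentralized algorithm with one replanning step attains the optimum. In the Poisson model with equal flows and $\beta\delta=0$, the congestion cost of the sequential scheme is between two and six times the optimum. In the renewal model near capacity the factor is six, and no FIFO policy that commits at entry can bring it below three.

When $\beta>0$, these factors concern only the cost in excess of free flow, which is of order $h^2$ per CAV. It remains open to obtain sharp estimates for short control zones, and to treat lanes with different entry speeds, where the crossing order should matter to leading order.
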